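# Control and Response Incentives with Any Number of Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

When an agent makes many decisions, and may forget what it has seen, which variables must it control and which must it respond to? Sound and complete graphical criteria are known for a single decision. We extend both criteria to any number of decisions, with no assumption about recall, and extend the response criterion to path-specific effects. Each criterion asks for a directed path in one subgraph of the causal influence diagram, and this subgraph can be computed in polynomial time. If no decision is a parent of another, the criteria are sound and complete for ordinary structural causal influence models. In every other diagram they remain sound, and they are complete once directly observed decisions may misfire with an arbitrarily small probability.

## 1 Introduction

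Some incentives arise only from the interaction of several decisions. For example:

- An assistant that is about to lose its memory has an incentive to control the contents of its notes.
- An assessor rewarded for agreeing with a colleague has an incentive to respond to whatever the colleague responds to.
- A relay station has an incentive to respond to a signal that matters only to a distant receiver.

Carey et al. (2020) define control and response incentives for a single decision, and give a sound and complete graphical criterion for each (their Theorems 7 and 10). They leave path-specific response incentives to future work. Later completeness results for several decisions concern the value of one observation. They assume solubility, a form of sufficient recall (van Merwijk et al., 2022), or other restrictions on the graph (Carey et al., 2024).

Two difficulties stand in the way of a general criterion. An observation can appear useful to each of two decisions merely because the other might use it, although both can ignore it. Conversely, a chain of observations can be useful although no link in the chain is useful alone.

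We define a reduction $G^\circ$ of a diagram $G$ that accounts for both effects (Section 2). Directed paths in $G^\circ$ characterize control incentives (Section 3) and path-specific response incentives (Section 4). We then give applications (Section 5), discuss related work (Section 6) and conclude (Section 7). The proofs are in Appendix A.

| Complete criterion | Property | Diagrams |
|---|---|---|
| Carey et al. (2020); Everitt et al. (2021) | control, response | one decision |
| van Merwijk et al. (2022) | value of observing a structure node | soluble |
| This paper, without faults | control, response, path-specific response | all with no edge between decisions |
| This paper, with any fault tolerance $\eta>0$ | control, response, path-specific response | all |

*Table 1: Scope of the criteria.*

## 2 Setup

### 2.1 Diagrams and models

**Definition 1 (Causal influence diagram).** A *causal influence diagram* (CID) is a finite directed acyclic graph $G$ whose nodes are partitioned into structure, decision and utility nodes. Utility nodes are childless. Edges into decisions are *information links*. We label each decision *exact* or *fallible*, subject to one requirement: a decision that is a parent of another decision is fallible.

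Every diagram has such a labelling. If there is no edge between decisions, all decisions may be exact.

We write $\mathbf{Pa}_N$ for the parents of $N$ in $G$, and $\mathbf{Fa}_N=\mathbf{Pa}_N\cup\{N\}$. A superscript indicates another graph. Directed paths, written $\dashrightarrow$, may have length zero, and a node counts as its own ancestor. We write $[m]=\{1,\dots,m\}$.

**Definition 2 (Model).** A *model* on $G$ gives each node a finite domain, which is a set of reals for a utility node. It also specifies the following, where all exogenous variables are finite and mutually independent.

- Each non-decision $N$ has a noise variable $\xi_N$ and a structural function, with $N=f_N(\mathbf{Pa}_N,\xi_N)$.
- Each decision $D$ has a nonempty set of actions $\mathrm{Act}(D)\subseteq\mathrm{dom}(D)$ and a private randomizer $\mathcal E_D$.
- If $D$ is exact, then $\mathrm{Act}(D)=\mathrm{dom}(D)$ and $D$ equals the chosen action.
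- If $D$ is fallible, it has a noise variable $\xi_D$, and choosing $a$ results in $D=f_D(a,\xi_D)$. Values outside $\mathrm{Act}(D)$ represent failure states.

The *fault rate* is the maximum of $\Pr(f_D(a,\xi_D)\ne a)$ over fallible $D$ and actions $a$. It is zero if all decisions are exact.

The structural causal influence models of Carey et al. (2020) are the case in which every decision equals its chosen action.

A *policy* $\pi$ has a rule $\pi_D:\mathrm{dom}(\mathbf{Pa}_D)\times\mathrm{dom}(\mathcal E_D)\to\mathrm{Act}(D)$ for each decision. It is *optimal* if it maximizes $\mathbb E_\pi[\mathcal U]$, where $\mathcal U$ is the sum of the utility nodes. We write $\varepsilon$ for a setting of all exogenous variables.

Fix any tolerance $\eta\in(0,1)$. A CID is *compatible with* an incentive if some model on it with fault rate at most $\eta$ has that incentive. Our theorems show that the choice of $\eta$ does not matter.

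### 2.2 The incentive reduction

A *subdiagram* of $G$ is obtained by deleting information links. All nodes other than exact decisions are called *random*. Every parent of a decision is random.

**Definition 3 (Projection).** The *projection* $\widetilde H$ of a subdiagram $H$ is formed by deleting each exact decision and adding an edge from each of its $H$-parents to each of its children.

A path is *active* given $S$ if its non-colliders, including its endpoints, lie outside $S$, and each of its colliders is an ancestor of a member of $S$. Nodes joined by an active path are *d-connected*. When conditioning in a projection, we ignore deleted nodes.

**Definition 4 (Supported link).** Let $W\to D$ be an information link of $G$, and put $S=\mathbf{Fa}_D\setminus\{W\}$. A subdiagram $H$ *supports* this link if there are a random node $V$ and a utility node $U$ such that

1. $G$ has a directed path $V\dashrightarrow W$ that avoids $S$;
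2. $H$ has a directed path $D\dashrightarrow U$; and
3. $V$ is d-connected to $U$ given $S$ in $\widetilde H$.

We call $H$ *closed* if it contains every link that it supports.

Conditions 2 and 3 say that $D$ could benefit from knowing $V$ when only the links in $H$ are in use. Condition 1 says that $V$ could be relayed to $W$, possibly over links not yet in use.

**Definition 5 (Incentive reduction).** Delete all information links from $G$, and then repeatedly restore supported links until none is missing. The result is the *incentive reduction* $G^\circ$.

Adding links never destroys support. Hence $G^\circ$ is closed and is contained in every closed subdiagram, so it does not depend on the order of restoration. If there are $L$ information links, $O(L^2)$ tests of support suffice to compute it. Each test consists of reachability and d-connection searches, so the total time is polynomial.

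As a running example, let an assistant see a fact $X$, write a note $M$, and later act on the note alone:
$$X\to D_1\to M\to D_2\to U,\qquad X\to U. \tag{1}$$
Both decisions are exact. The link $M\to D_2$ is restored first, with $V=X$. This gives $D_1$ a path to $U$, and $X\to D_1$ is restored next. Thus $G^\circ=G$.

## 3 Control incentives

### 3.1 Definition

Fix a policy and a decision $D$. For $d\in\mathrm{Act}(D)$, let $X_d$ be the value of $X$ when the rule at $D$ is replaced by the constant $d$. Let $\mathcal U_{X_d}(\varepsilon)$ be the total utility under the original policy and the intervention $\mathrm{do}(X=X_d(\varepsilon))$. It records the effect of choosing $d$ that passes through $X$.

**Definition 6 (Control incentive; after Carey et al., 2020).** A model has a *control incentive on $X$ at $D$* if, for every optimal policy $\pi$, there are a context $\mathbf{pa}_D$ of positive probability and an action $d$ with
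$$\mathbb E_\pi[\mathcal U_{X_d}\mid\mathbf{pa}_D]\ne\mathbb E_\pi[\mathcal U\mid\mathbf{pa}_D].$$

### 3.2 Graphical criterion

**Theorem 7 (Control incentive criterion).** *A CID $G$ with any number of decisions is compatible with a control incentive on a node $X$ at a decision $D$ if and only if $G^\circ$ has a directed path $D\dashrightarrow X\dashrightarrow U$ to some utility node $U$.*

*Proof.* Suppose there is no such path. By Lemma 15, every model has an optimal policy that uses only links of $G^\circ$. Under that policy, either the choice at $D$ cannot affect $X$, or $X$ cannot affect any utility node. In both cases $\mathcal U_{X_d}=\mathcal U$. The converse is Lemma 18. ∎

The tolerance cannot be set to zero when decisions observe one another directly. Consider $D_1\to D_2\to X\to U$ with the additional edge $D_1\to U$. Here $D_1$ is fallible and $G^\circ=G$. If $D_1$ never misfires, some pair of constant rules is optimal, so there is no control incentive on $X$ at $D_1$. Theorem 7 shows that this guarantee fails at every positive tolerance.

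## 4 Response incentives

### 4.1 Definition

We use the recursive definition of path-specific effects (Avin et al., 2005; Shpitser, 2013).

**Definition 8 (Path-specific response).** Let $X$ be a structure node, $x\in\mathrm{dom}(X)$, and $\mathcal P$ a set of directed paths from $X$ to a decision $D$. Fix $\pi$ and $\varepsilon$. Assign a value to each directed path $\rho$ that ends at $D$, as follows.

- If $\rho$ starts at $X$, its value is $x$ when $\rho\in\mathcal P$, and $X(\varepsilon)$ otherwise.
- If $\rho$ starts at $N\ne X$, evaluate $N$ under $\pi$ and $\varepsilon$, giving each parent $N'$ the value of the path $N'\to\rho$.

The value of the length-zero path at $D$ is denoted $D_{x|\mathcal P}(\varepsilon)$.

**Definition 9 (Response incentive).** A model has a *response incentive on $X$ at $D$ along $\mathcal P$* if, for every optimal policy, there are $x$ and $\varepsilon$ with $D_{x|\mathcal P}(\varepsilon)\ne D(\varepsilon)$.

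If $\mathcal P$ contains all paths from $X$ to $D$, then $D_{x|\mathcal P}=D_x$, and this is the response incentive of Carey et al. (2020).

### 4.2 Graphical criterion

**Theorem 10 (Response incentive criterion).** *A CID $G$ with any number of decisions is compatible with a response incentive on $X$ at $D$ along $\mathcal P$ if and only if some path of $\mathcal P$ lies in $G^\circ$. In particular, it is compatible with an ordinary response incentive on $X$ at $D$ if and only if $X\dashrightarrow D$ in $G^\circ$.*

*Proof.* Suppose no path of $\mathcal P$ lies in $G^\circ$, and take the optimal policy of Lemma 15. By induction in topological order, Definition 8 assigns to each path in $G^\circ$ the actual value of its first node. Hence $D_{x|\mathcal P}=D$. The converse is Lemma 18. ∎

With one exact decision, conditions 1 and 3 of Definition 4 reduce to the usual requirement that $W$ be d-connected to $U$ given $\mathbf{Fa}_D\setminus\{W\}$. Also, no directed path out of $D$ contains an information link. Theorems 7 and 10 therefore specialize to the two criteria of Carey et al. (2020).

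The proofs give simultaneous statements as well. In every model, one optimal policy avoids all the excluded effects. Conversely, one model has all the permitted incentives.

## 5 Applications

### 5.1 Incentivized direct discrimination

Two exact decisions $D_1,D_2$ assess a candidate. Both observe a protected attribute $A$ and a qualification $Q$, where $A\to Q$. The utility depends on $Q$, $D_1$ and $D_2$. Suppose that influence through $Q$ is considered acceptable, but direct influence of $A$ is not.

The usual d-separation test cannot remove $A\to D_1$, because the path $A\to D_2\to U$ is active. For the same reason it cannot remove $A\to D_2$. However, $G^\circ$ contains neither link. By Theorem 10, direct discrimination is not incentivized.

Now hide $Q$ from $D_2$. The link $A\to D_2$ is restored, since $A$ predicts $Q$. This adds the edge $A\to U$ to the projection, so $A\to D_1$ is restored too. Restricting the second assessor's information can thus force the first to respond directly to $A$, even though the first still sees $Q$.

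### 5.2 Controlling external memory

In diagram (1), Theorem 7 permits a control incentive on the note $M$, which affects utility only through a later decision. This could be undesirable if $M$ were a user's file rather than a designated notebook.

Suppose we give the assistant a memory of the fact, by adding $X\to D_2$. Every directed path from $X$ now starts in $\mathbf{Fa}_{D_2}\setminus\{M\}$, and $M\to D_2$ is never restored. The only information link of $G^\circ$ is $X\to D_2$. No model on the new diagram has a control incentive on $M$.

## 6 Related work

### 6.1 Incentive criteria

The single-decision definitions and criteria are due to Carey et al. (2020) and Everitt et al. (2021). Carey et al. (2025) develop them further and outline multi-decision definitions. Hammond et al. (2023) apply them in games after fixing all but one decision. Chiappa (2019) studies path-specific fairness of a given predictor.

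The closest completeness theorem is that of van Merwijk et al. (2022), for value of information in soluble diagrams. Lee and Bareinboim (2020) give a sufficient condition for an observation to be dispensable in insoluble diagrams, and Carey et al. (2024) prove a partial converse. These results do not determine whether every optimal policy transmits influence along a whole path.

The completeness proofs just cited build explicit models from an active path, a control path, and paths from colliders to observations. We borrow that arrangement of paths, but use it only to show that a polynomial is nonzero. Our model is obtained by an extremal argument.

### 6.2 Graph reductions and proof techniques

Lauritzen and Nilsson (2001) delete nonrequisite links one at a time. The idea of deleting all links and then restoring some comes from Milch and Koller (2008). Their reduction guarantees that equilibria of the reduced game remain equilibria. Preserving a global optimum also requires the relaying allowed by condition 1 of Definition 4. Signalling was studied as a graphical pattern by Pfeffer and Gal (2007).

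Our projection follows the usual treatment of deterministic nodes (Geiger et al., 1990). Conditioning on what a group of decisions all observe is the common-information idea of Nayyar et al. (2013). Passing from one degenerate parameter value to generic values follows Meek (1995). Faults are in the spirit of the trembles of Selten (1975), although ours belong to the model and may depend on the chosen action.

## 7 Conclusion

One polynomial-time reduction determines the possible control incentives and path-specific response incentives of a multi-decision diagram, without assumptions about recall.

Two limitations remain. If decisions observe one another directly and the fault rate must be exactly zero, the criteria are sound but can be incomplete, and we give no complete criterion for that case. Also, the completeness proof is an existence argument with large domains, and it does not bound the strength of the incentives.

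## A Proofs

### A.1 Preliminaries

The *moral graph* of a directed acyclic graph joins two nodes whenever they belong to a common family.

**Lemma 11 (Lauritzen et al., 1990).** *Distinct nodes $V,U\notin S$ are d-connected given $S$ if and only if they are joined by a path avoiding $S$ in the moral graph of the subgraph induced by the ancestors of $\{V,U\}\cup S$.*

**Lemma 12.** *If $V$ is d-connected to $U$ given $S$, then so is every child $N\notin S\cup\{U\}$ of $V$.*

*Proof.* Take an active path from $V$ to $U$. If it contains $N$, take the segment from $N$ to $U$. Otherwise prepend $N\leftarrow V$. ∎

A *box* in $[m]^r$ is a product of subsets of $[m]$, called its *sides*. A map is *canonical* on a box if there is a set $I$ of coordinates such that two points of the box have the same image exactly when they agree on $I$.

**Lemma 13 (Canonical boxes).** *For all $r,n,b$ and all sufficiently large $m$, any $n$ maps with domain $[m]^r$ are canonical on a common box with sides of size $b$. The bound on $m$ does not depend on the codomains.*

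*Proof.* The finite canonical Ramsey theorem (Erdős and Rado, 1950) states the following. Given $r$ and $h$, if $m$ is large enough, every colouring of the increasing $r$-tuples from $[m]$ admits an $h$-element subset and a set $I\subseteq[r]$ such that two tuples from the subset have the same colour exactly when they agree on $I$.

Take $h=rb$ and cut the subset into $r$ consecutive blocks of size $b$. This handles one map. A canonical map stays canonical on smaller boxes, so we can iterate. ∎

### A.2 Soundness

Fix a model and a closed subdiagram $H$. We will first replace the missing links by access to noise variables, and then remove that access.

For a decision $D$, let $\mathbf U_D$ be its utility descendants in $H$. Call $D$ *live* if $\mathbf U_D\neq\emptyset$. Let $A_D$ be the set of ancestors of $\mathbf U_D$ in $\widetilde H$. Let $C_D$ be the set of nodes joined to $\mathbf U_D$ by a path that avoids $\mathbf{Fa}^H_D$ in the moral graph of $\widetilde H[A_D]$. In particular, $\mathbf U_D\subseteq C_D$.

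A random node $N$ is *near* $D$ if $N=D$, or if $N\in A_D$ and its family in $\widetilde H$ meets $C_D$. Let $T_D$ consist of the nodes of $C_D$, the node $D$ if it is fallible, and the noise variables $\xi_N$ of all nodes near $D$.

Let $\Xi$ be a set of noise variables. A *$\Xi$-policy* gives each decision $D$ a deterministic rule with arguments
$$O_D=\mathbf{Pa}^H_D\cup(\Xi\setminus T_D).$$
Note that $O_D\cap T_D=\emptyset$.

A random node $N$ *uses* a decision $E$ if $N=E$ or $E$ is an exact parent of $N$. The *inputs* of $N$ are its parents in $\widetilde H$, its noise $\xi_N$, and the members of $O_E$ for each $E$ that it uses. Under a $\Xi$-policy, every random node is a function of its inputs.

**Lemma 14.**

*(a) If $N$ is near $D$, then $N$ and all its inputs lie in $T_D\cup O_D$.*

*(b) Let $D$ be live, and let $N$ be an ancestor in $\widetilde H$ of a member of $\mathbf{Pa}^H_D$. If $N$ is not near $D$, then no input of $N$ lies in $T_D$.*

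*Proof.* (a) A family is a clique of the moral graph. So the family of $N$ in $\widetilde H$ lies in $C_D\cup\mathbf{Fa}^H_D$, and this also holds when $N=D$. We have $\xi_N\in T_D$, and the other noise inputs lie in $\Xi\subseteq T_D\cup O_D$.

(b) Since $N\in A_D$, its family in $\widetilde H$ misses $C_D$. It also misses $D$, by acyclicity, and $\xi_N\notin T_D$. It remains to consider $\Xi\setminus T_E$ for a decision $E$ used by $N$.

Such an $E$ is a proper ancestor of $D$ in $H$, so $\mathbf U_D\subseteq\mathbf U_E$ and $A_D\subseteq A_E$. The random members of $\mathbf{Fa}^H_E$ belong to the family of $N$ in $\widetilde H$, so they miss $C_D$. Hence $C_D\subseteq C_E$. If $D$ is fallible, then also $D\in C_E$, because a directed path from $D$ to $\mathbf U_D$ avoids $\mathbf{Fa}^H_E$. Thus every node near $D$ is near $E$, and $\Xi\setminus T_E$ misses $T_D$. ∎

**Lemma 15 (Soundness).** *If $H$ is closed, every model on $G$, whatever its fault rate, has a deterministic optimal policy in which each rule $\pi_D$ depends only on $\mathbf{Pa}^H_D$.*

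*Proof.* Fixing the private randomizers of an optimal policy at their best joint value gives a deterministic optimal policy $\pi$.

**Step 1: if $\Xi$ contains all noise variables, a $\Xi$-policy reproduces $\pi$.** Let $I_D$ be the set of nodes that have a directed path in $G$, avoiding $\mathbf{Pa}^H_D$, to a member of $\mathbf{Pa}_D\setminus\mathbf{Pa}^H_D$.

We claim that $I_D\cap C_D=\emptyset$. Otherwise take a shortest moral path within $C_D$ from some $V\in I_D$ to some $U\in\mathbf U_D$. It meets $I_D$ only at $V$. Follow the directed path that witnesses $V\in I_D$ up to its first node $W$ in $\mathbf{Pa}_D$. Both paths avoid $\mathbf{Fa}_D\setminus\{W\}$. By Lemma 11, $H$ supports the missing link $W\to D$, a contradiction.

All $G$-parents of members of $I_D$ lie in $I_D\cup\mathbf{Pa}^H_D$, and hence so do their parents in $\widetilde H$. By the claim, no random member of $I_D$ is near $D$. Their noise variables therefore belong to $O_D$. Using $\pi$ and the structural functions, the rule at $D$ can compute all of $I_D$, and thus all of $\mathbf{Pa}_D$, from $O_D$. It then applies $\pi_D$. By induction in topological order, every node has the same value as under $\pi$.

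**Step 2: any $R\in\Xi$ can be removed without loss.** Take a $\Xi$-policy. Make the rules of decisions that are not live constant, which changes no utility. Suppose some rules still depend on $R$.

On the decisions with such rules, draw an arc from $D$ to $E$ if some node near $D$ uses $E$. Let $B$ be a strongly connected component with no outgoing arc. Put
$$K=\Big(\bigcap_{D\in B}O_D\Big)\setminus\{R\},\qquad T=\bigcup_{D\in B}T_D .$$
The sets $K$, $T$ and $\{R\}$ are disjoint. Moreover,
$$O_D\subseteq T\cup K\cup\{R\}\qquad\text{for all }D\in B. \tag{2}$$
To see this, suppose a variable lies in $O_D$ for some but not all $D\in B$. By strong connectivity, there is an arc from some $D'\in B$ to some $E\in B$ such that the variable lies in $O_E\setminus O_{D'}$. Lemma 14(a) places it in $T_{D'}$.

Let $Y$ be the set of nodes near some member of $B$. It contains every node in $T$. Write $\xi_Y$ for the noise variables of $Y$, which are exactly the noise variables in $T$. Write $\xi'$ for the remaining ones, which include $R$. Fix values $k$ of $K$ and $r$ of $R$, and consider two computations.

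*Inside $Y$.* By Lemma 14(a) and (2), the nodes of $Y$ and their inputs lie in $T\cup K\cup\{R\}$. Compute these nodes from $\xi_Y$ in topological order, reading inputs in $K\cup\{R\}$ from $(k,r)$. Let $u(k,r,\xi_Y)$ be the computed sum of the utilities in $\bigcup_{D\in B}\mathbf U_D$. Let $\alpha(k,\xi_Y)$ indicate that the computed values on $Y\cap K$ agree with $k$.

This indicator does not depend on $r$. Indeed, $B$ has no outgoing arc, so $r$ enters the computation only through rules of $B$. A node in $K$ is a parent of every member of $B$, so it descends from none of them.

*Outside $Y$.* Consider the ancestors in $\widetilde H$ of the nodes of $K$ that lie outside $Y$. By Lemma 14(b), they have no input in $T$, so any of their inputs in $Y$ belongs to $K$. Compute them from $\xi'$, reading inputs in $K$ from $k$. Let $\beta(k,\xi')$ indicate that the computed nodes in $K$, and the noise variables in $K$, agree with $k$.

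By induction in topological order, $K=k$ holds exactly when $\alpha\beta=1$. Since $\xi_Y$ and $\xi'$ are independent, the expected sum of the utilities downstream of $B$ is
$$\sum_{k,r}\mathbb E\big[\beta(k,\xi')\,\mathbf 1\{R=r\}\big]\;\mathbb E\big[\alpha(k,\xi_Y)\,u(k,r,\xi_Y)\big]. \tag{3}$$

Let $r(k)$ maximize the second factor. Every member of $B$ observes $K$, so each can use $r(K)$ in place of $R$. This leaves $K$ unchanged and replaces the second factor of (3) by its maximum over $r$. The other utilities are not descendants of $B$ in $H$ and are unaffected. So expected utility does not fall, and fewer rules depend on $R$. Repeat until none does.

Applying Step 2 to each noise variable in turn gives an $\emptyset$-policy that is at least as good as $\pi$. This is the required policy. ∎

### A.3 Completeness

We first isolate the paths that make a missing link useful. We then find a decision problem in which every optimal strategy uses all links of $G^\circ$, and finally turn that problem into a model.

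#### Paths for a missing link

**Lemma 16.** *Suppose $H$ supports a link $W\to D$ that it does not contain. Put $S=\mathbf{Fa}_D\setminus\{W\}$. Then there are*

- *a utility node $U$ with $D\dashrightarrow U$ in $H$;*
- *a directed path $R_0\to\dots\to R_l$ in $G$, called the route, with $R_{l-1}=W$ and $R_l=D$;*
- *a path $p$ from $R_0$ to $U$ in $\widetilde H$ that is active given $S$; and*
- *for each collider of $p$, a directed path in $\widetilde H$, called a collider path, from it to $\mathbf{Pa}_D\setminus\{W\}$,*

*with the following properties.*

*(i) The edge $R_0\to R_1$ is not in $H$.*

*(ii) For $j\ge1$, no $G$-parent of $R_j$ other than $R_{j-1}$ lies on the route or is a non-collider of $p$.*

*(iii) For $j\geq 1$, neither $p$ nor any collider path contains $R_j$, or contains an edge whose tail is an $H$-parent of $R_j$.*

*Proof.* Take $U$ from Definition 4. Call a random non-utility node outside $S$ *connected* if it is d-connected to $U$ given $S$ in $\widetilde H$. Choose a shortest route that starts at a connected node, ends with $W\to D$, and avoids $S$ before $D$.

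By minimality, none of $R_1,\dots,R_{l-1}$ is connected. For $j\ge2$, the node $R_j$ has no connected parent, and no parent on the route other than $R_{j-1}$. For $j<l$ this again follows from minimality. For $j=l$ it holds because the parents of $D$ lie in $S\cup\{W\}$.

Next, $R_1$ has no connected $H$-parent. If $l=1$, its $H$-parents lie in $S$. If $l>1$ and $R_1$ is random, a connected $H$-parent would make $R_1$ connected, by Lemma 12. If $l>1$ and $R_1$ is exact, then $R_2$ is not a decision, so $l>2$, and such a parent would make $R_2$ connected. This proves the assertion, and with it (i).

Among the connected parents of $R_1$, choose $R_0$ to have a shortest active path $p$ to $U$. Every non-collider of $p$ other than $U$ is connected, by a segment of $p$. So none of them except $R_0$ is a parent of $R_1$. This completes (ii).

From each collider of $p$, follow a directed path to its first node in $S$. By Lemma 12, all nodes outside $S\cup\{U\}$ on these paths and on $p$ are connected. In particular the tails of all their edges are connected, so none is an $H$-parent of any $R_j$ with $j\geq1$. The nodes $R_1,\dots,R_{l-1}$ do not occur, since they lie outside $S$ and are not connected. If $D$ occurred, it would be the head of an edge whose tail is a connected $H$-parent of $D$, which is impossible. So the collider paths end in $\mathbf{Pa}_D\setminus\{W\}$, and (iii) holds. ∎

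#### An auxiliary decision problem

Let $n$ be the number of decisions and put $s=2^n+1$. Let $\mathbf N$ be the set of structure nodes and fallible decisions. Fix $m\ge(2s^2)^{|\mathbf N|+1}$ large enough that Lemma 13 applies to $n$ maps on $[m]^{\mathbf N}$ with sides of size $2s^2$. Elements of $[m]$ are called *symbols*.

A *design* $\theta$ consists of:

- a number $q\in(0,\eta)$;
- for each structure node $N$ and each $z\in[m]^{\mathbf{Pa}_N}$, a full-support distribution on $[m]$;
- for each utility node $U$, a function $[m]^{\mathbf{Pa}_U}\to\mathbb R$; and
- for each decision, a finite nonempty list of *lotteries*.

A lottery of a fallible decision is a full-support distribution on $[m]$. A lottery of an exact decision consists of one such distribution for each child. Lotteries are distinguished by their positions in the list.

A design is played in topological order. Each node *sends* symbols to its non-decision children and *shows* something to its decision children. The *context* of a decision is the tuple shown by its parents.

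- A structure node draws a symbol according to the symbols it receives. It sends and shows that symbol.
- An exact decision selects a lottery and sends each child an independent draw from that child's distribution.
- A fallible decision selects a lottery. With probability $q$ it draws a symbol from the lottery, and sends and shows that symbol. Otherwise it sends the symbol $1$ and shows its own context, marked to distinguish it from a symbol.
- A utility node evaluates its function on the symbols it receives.

The sets of contexts are finite and do not depend on the design. A context is *plain* if it consists only of symbols.

A *strategy* $\sigma$ selects a list position for each decision and each context. Designs with given list lengths form an open subset of an affine space, and the expected utility $F(\theta,\sigma)$ is a polynomial in $\theta$. The same polynomial gives the expected utility when $q=1$ or when distributions are degenerate. For given list lengths there are finitely many strategies, so continuity gives:

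> (∗) After a sufficiently small change of a design, every optimal strategy is one that was optimal before the change.

Call $\sigma$ *revealing* if there is a box in $[m]^{\mathbf N}$ with two-element sides such that, at every decision $D$, plain contexts from the box that receive the same lottery agree on $\mathbf{Pa}_D^{G^\circ}$.

**Lemma 17.** *There is a nonempty open set of designs, with at least two lotteries in every list, in which every optimal strategy is revealing.*

*Proof.* **Step 1: an extremal design.** For each design, consider the least number of lotteries used by an optimal strategy, counted over all decisions and contexts. This number is at most the total number of contexts. Choose a design at which it takes its largest possible value $\mu$.

Take an optimal strategy that uses $\mu$ lotteries, and delete the other lotteries. The optimal value is unchanged, so every optimal strategy now uses all $\mu$ remaining lotteries. By (∗), this stays true in nearby designs.

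Choose a nearby design $\theta^1$ at which none of the nonzero polynomials $F(\cdot,\sigma)-F(\cdot,\sigma')$ vanishes. It has an open neighbourhood $\Theta$ on which the set of optimal strategies is constant. Each of these strategies uses all $\mu$ lotteries.

Let $\sigma$ be one of them. Regard its rules on plain contexts as $n$ maps on $[m]^{\mathbf N}$. Lemma 13 gives a box with sides of size $2s^2$ and a subdiagram $H$ such that, for contexts $c,c'$ from the box,
$$\sigma_E(c)=\sigma_E(c')\iff c\text{ and }c'\text{ agree on }\mathbf{Pa}^H_E. \tag{4}$$
We will show that $H$ is closed. Then $G^\circ\subseteq H$, and $\sigma$ is revealing.

Suppose that $H$ is not closed, and apply Lemma 16. Extend the route by a directed path $D\dashrightarrow U$ in $H$, and call the result the *line*. Let $E_1,\dots,E_k$ be the decisions on the route whose incoming route edge is missing from $H$, in order. Call them *special*. We have $E_1=R_1$ and $E_k=D$.

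**Step 2: a test point.** We define a degenerate parameter value $\theta^0$ with $q=1$ and the same list lengths. The strategy $\sigma$ need not be optimal there.

Identify each side of the box with the set of triples $(a,b,f)\in[s]\times[s]\times\{0,1\}$. For each special exact decision, identify an arbitrary set of $2s^2$ symbols with these triples. Let all lotteries of special decisions produce $(1,1,1)$.

By (4), the lottery selected in a context from the box determines the symbols of the decision's $H$-parents. So we can give a non-special fallible decision any distribution as a function of those symbols. We let each non-special exact decision send its children a symbol that encodes all of them, which is possible by the choice of $m$.

By Lemma 16(iii), no edge of $p$ or of a collider path touches a special decision or arises from deleting one. So the head of each such edge can read the symbol of its tail. Likewise, each non-special random node on the line after $R_0$ can read the symbol sent along the line by the nearest earlier node that is random or special.

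Let each non-special node of $\mathbf N$ produce the following triple.

- If it is a non-collider of $p$, it copies $a$ from the neighbour on $p$ that points into it. If there is no such neighbour, it is a *source* and draws $a$ uniformly. All other nodes have $a=1$.
- If it is on the line after $R_0$, it copies $b$ along the line. All other nodes have $b=1$.
- It has $f=0$ if it is a collider of $p$ whose two neighbours on $p$ have different values of $a$, or if it has an immediate predecessor with $f=0$ on a collider path. Otherwise $f=1$.

Let $U=1$ if the value of $a$ arriving along $p$ equals the value of $b$ arriving along the line, and let $U=0$ otherwise. All other utilities are zero. Unspecified parameters are arbitrary.

Given $v,y_1,\dots,y_{k-1}\in[s]$, define a plain context $c_i$ of $E_i$ as follows. The route predecessor of $E_i$ shows $(v,1,1)$ if $i=1$, and $(1,y_{i-1},1)$ if $i>1$. Every other parent shows $(1,1,1)$. The route edge into $E_i$ is not in $H$. So by (4), the list position
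$$\ell_i=\sigma_{E_i}(c_i)$$
does not depend on $v,y_1,\dots,y_{k-1}$.

Let $w\in\mathbb R^s$ have coordinate sum zero. To *shift* a lottery of $E_i$ by $w$ means to add $w[b]$ to the probability of $(1,b,1)$, for each $b$. For an exact decision, this applies only to the distribution for its successor on the line.

Suppose that, for each $i$, the lottery of $E_i$ is shifted by $\lambda_iw_i$ in the context $c_i$ only. The expression for the value of $\sigma$ is affine in each $\lambda_i$. Let $\Gamma$ be the coefficient of $\lambda_1\cdots\lambda_k$. We claim that, at $\theta^0$,
$$\Gamma=s^{-h}\;w_k[v]\prod_{i<k}w_i[y_i], \tag{5}$$
where $h$ is the number of sources.

Indeed, $\Gamma$ is a sum over plays in which each $E_i$ has context $c_i$ and sends some $(1,b_i,1)$ along the line. Such a play contributes its utility times $s^{-h}\prod_iw_i[b_i]$.

The flags in $c_k$ force agreement at every collider. Hence all sources have the same value of $a$, and $c_1$ forces this value to be $v$. For $i<k$, the context $c_{i+1}$ forces $b_i=y_i$. Conversely, these choices do produce all the contexts $c_i$. All flags are then $1$, and by Lemma 16(ii) and acyclicity, the other parents of each $E_i$ have $a=b=1$. Finally, the utility is $1$ exactly when $b_k=v$. This proves (5).

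**Step 3: shifts that are neutral when applied in every context.** Put $\theta(t)=(1-t)\theta^0+t\theta^1$. We choose polynomial vectors $w_1(t),\dots,w_k(t)\in\mathbb R[t]^s$, each with coordinate sum zero and with $w_i(0)\ne0$, such that:

> (†) Shifting each lottery $\ell_i$ of $\theta(t)$ by $\lambda_iw_i(t)$, in every context that selects it, leaves the value of $\sigma$ unchanged, for all $\lambda_1,\dots,\lambda_k$.

This value is affine in each $\lambda_i$, so we need the coefficient of $\prod_{j\in J}\lambda_j$ to vanish for every nonempty $J\subseteq[k]$. Choose the vectors in order. Once $w_1,\dots,w_{i-1}$ are fixed, the sets $J$ with largest element $i$ impose $2^{i-1}$ homogeneous linear equations on $w_i$, with coefficients in $\mathbb R[t]$. The coordinate sum imposes one more. Since $s>2^{i-1}+1$, there is a nonzero solution over $\mathbb R(t)$. Clear its denominators and divide by the largest common power of $t$, so that $w_i(0)\ne0$.

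Now choose $y_1,\dots,y_{k-1}$ and $v$ with $w_i(0)[y_i]\ne0$ and $w_k(0)[v]\neq0$. This does not change the positions $\ell_i$. The coefficient $\Gamma(t)$, computed at $\theta(t)$ with the vectors $w_i(t)$, is a polynomial in $t$. By (5) it is nonzero at $t=0$. So we can fix $t$ near $1$ with
$$\theta(t)\in\Theta\qquad\text{and}\qquad\Gamma(t)\ne0 .$$
Write $F_0=F(\theta(t),\sigma)$.

**Step 4: contradicting extremality.** For a small $\delta>0$, form a design $\theta'$ from $\theta(t)$ by replacing each lottery $\ell_i$ with two lotteries, shifted by $+\delta w_i(t)$ and $-\delta w_i(t)$.

Some strategy for $\theta'$ has value greater than $F_0$. To find one, follow $\sigma$, choosing a sign separately in each context where it selects some $\ell_i$. The value is a multilinear polynomial in these signs, with mean $F_0$ over uniform signs. It is not constant, because the product of the signs at $c_1,\dots,c_k$ has coefficient $\delta^k\Gamma(t)\ne0$. So some choice of signs gives more than $F_0$.

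Apply (∗) at $\delta=0$. For small $\delta$, every optimal strategy of $\theta'$ uses all the unsplit lotteries and at least one member of each new pair. Suppose that one of them uses only $\mu$ lotteries. Then it uses exactly one member of each pair. It is therefore a strategy for a design obtained from $\theta(t)$ by shifting each $\ell_i$ by one of $\pm\delta w_i(t)$. For small $\delta$, all these designs lie in $\Theta$. So $\sigma$ is optimal in each of them, and has value $F_0$ by (†). The supposed optimal strategy thus has value at most $F_0$, which is impossible.

Every optimal strategy of $\theta'$ therefore uses more than $\mu$ lotteries. This contradicts the definition of $\mu$. Hence $H$ is closed, and every optimal strategy of $\theta^1$ is revealing.

Finally, duplicate every lottery of $\theta^1$. An optimal strategy of the resulting design becomes an optimal strategy of $\theta^1$ when the copies are identified, so it is revealing. By (∗), the same holds throughout a neighbourhood of this design. ∎

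#### From designs to incentives

**Lemma 18 (Completeness).** *There is a model on $G$ with fault rate less than $\eta$ that has every control incentive and every path-specific response incentive permitted by the criteria of Theorems 7 and 10.*

*Proof.* **The model.** Take a design $\theta$ from the open set of Lemma 17. Let all private randomizers be trivial, and let structure nodes have domain $[m]$. Write $L_D$ for the set of positions in the list of $D$. An exact decision has domain $L_D$. For fallible decisions, define in topological order
$$\mathrm{Act}(D)=L_D\times\mathrm{dom}(\mathbf{Pa}_D),\qquad \mathrm{dom}(D)=\mathrm{Act}(D)\sqcup[m].$$
Thus an action consists of a lottery and a message. With probability $1-q$, the value of $D$ is the chosen action. With probability $q$, it is a symbol drawn from the chosen lottery. Non-decision children treat every value in $\mathrm{Act}(D)$ as the symbol $1$.

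Each child of an exact decision draws its own symbol from its distribution in the chosen lottery. Structure and utility nodes then act as in the design.

We implement every draw by a random table, with one independent entry for each lottery or each tuple of received symbols. The table is part of the noise of the node that makes the draw. The noise of a fallible decision also contains its fault indicator. Every noise setting has positive probability, and the fault rate is at most $q<\eta$. The set of policies is finite and does not vary over the open set of designs.

**Optimal policies give optimal strategies.** Run the model and the design on the same noise.

Given a policy $\pi$, decode anything shown by a node into a value of that node, recursively. A symbol decodes to itself. A context $c$ shown by $E$ decodes to the action that $\pi_E$ chooses on the decoding of $c$. Let $\sigma^\pi_D(c)$ be the lottery that $\pi_D$ chooses on the decoding of $c$. By induction, what each node shows under $\sigma^\pi$ decodes to its value under $\pi$, and the same lotteries are selected. So $\pi$ and $\sigma^\pi$ have the same expected utility. They also select the same lotteries in plain contexts.

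Conversely, a policy can imitate any strategy. Each fallible decision uses the values of its parents as its message. Every decision can then reconstruct its context in the design, and select the lottery that the strategy prescribes.

The two optimal values are therefore equal. If $\pi$ is optimal, then $\sigma^\pi$ is optimal, and hence revealing.

**Transmission along a path.** Let $\pi$ be any policy for which $\sigma^\pi$ is revealing, and label the two symbols in each side of its box $\mathbf 0$ and $\mathbf 1$. Let $\rho$ be a directed path in $G^\circ$. In contexts from the box, the lottery selected by a decision on $\rho$, other than its first node, determines the label of that decision's predecessor. We can therefore assign deterministic outcomes to all draws so that:

- every fallible decision has a fault;
- every node of $\mathbf N$ takes values in its side of the box, and those off $\rho$ take the value $\mathbf 0$; and
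- every non-utility node of $\rho$ after the first passes on the label of its predecessor.

An exact decision passes on a label through the symbol drawn by its successor. Such an assignment can be read either as a setting of the noise or as a degenerate value of $\theta$ with $q=1$.

**Response incentives.** Let $\rho\in\mathcal P$ be a path from $X$ to $D$ in $G^\circ$, and let $\pi$ be optimal. Read the assignment as a noise setting $\varepsilon$, with $X(\varepsilon)=\mathbf 0$, and take $x=\mathbf 1$.

All values that Definition 8 supplies to the parents of $D$ lie in the box. The predecessor of $D$ on $\rho$ is supplied with $\mathbf 1$, whereas its actual value is $\mathbf 0$. So $D$ selects a different lottery. If $D$ is exact, its value therefore changes. If $D$ is fallible, it copies the label, so its value changes as well. Thus $D_{x|\mathcal P}(\varepsilon)\ne D(\varepsilon)$. This holds for every design in the open set.

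**Control incentives.** Let $\rho$ be a path $D\dashrightarrow X\dashrightarrow U$ in $G^\circ$, and let $\pi$ be any policy for which $\sigma^\pi$ is revealing. Let $c$ be the all-$\mathbf 0$ context of $D$. Choose an action $d$ whose lottery differs from the one that $\pi_D$ selects at $c$. The quantity
$$\Delta(\theta)=\mathbb E_\pi\big[(\mathcal U_{X_d}-\mathcal U)\,\mathbf 1\{\mathbf{Pa}_D=c\}\big]$$
is a polynomial in $\theta$.

Read the transmitting assignment as a degenerate parameter value. Let the lottery selected at $c$ produce $\mathbf 0$, and let the lottery of $d$ produce $\mathbf 1$. Let $U$ equal the label it receives along $\rho$, and let the other utilities be zero. Then, with probability one, $\mathbf{Pa}_D=c$, $\mathcal U=0$ and $\mathcal U_{X_d}=1$. So $\Delta$ is not the zero polynomial.

There are finitely many choices of $\pi$, $\rho$ and $X$. Choose $\theta$ in the open set so that all the corresponding polynomials are nonzero. Every optimal policy of the resulting model is among those just considered. For each of them, $\Delta(\theta)\ne0$ implies that $c$ has positive probability and that
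$$\mathbb E_\pi[\mathcal U_{X_d}\mid c]\ne\mathbb E_\pi[\mathcal U\mid c].$$
This model has all the required incentives. ∎
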